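# On the Convergence of a Self-Adaptive (1,λ)-ES with Heavy-Tailed Contractions on Nonconvex Functions of Finite Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the non-elitist $(1,\lambda)$ evolution strategy with Gaussian steps, in which each offspring multiplies the step length by a random factor $D$. We assume that $D$ is bounded, can exceed one, meets mild regularity conditions, and has a heavy lower tail: $P(D\le r)\ge cr^a$ with $a<2/d$. Above a population size that depends only on $d$ and the law of $D$, we construct an exact supermartingale for every nonconstant polynomial of degree at most $d$, in every dimension $n$. On coercive polynomials the gradient then tends to zero almost surely, and it drops below $\epsilon$ within $O(n/\epsilon^2)$ iterations with any prescribed probability below one. The gradient also tends to zero along almost all bounded runs on coercive smooth functions whose derivatives of orders $1,\dots,d$ never vanish together. If the critical set is bounded and the population may depend on the function, these runs converge to a single point in the analytic case, and to a local minimizer in the nondegenerate case. For even $d\ge4$ the exponent $2/d$ is sharp for our supermartingale. The log-normal rule admits no supermartingale that dominates the fitness on $x^4$.

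## 1 INTRODUCTION

An implicitly self-adaptive evolution strategy (ES) has no rule that tells it when to lengthen or shorten its steps. Each offspring carries a mutated step length, which survives only if the point it produced is selected. Under comma selection the parent is also discarded, so the fitness can get worse in any iteration. Such methods need not find global optima [6, 16]. The basic question is therefore whether they can be relied upon to find local ones.

DeLaurentis, Ferguson and Hart [6] gave an exact convergence proof for a self-adaptive $(1,\lambda)$-ES on symmetric, unimodal functions of one variable. They showed that the distance to the optimum plus a multiple of the step length is a supermartingale. They expected general nonconvex functions to be difficult. They also noted an obstacle in higher dimensions, where one step can increase both the fitness and the step length.

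In this paper we overcome both difficulties for mutation rules that produce strong contractions sufficiently often. We replace the distance by the fitness, and the step length by the size of the Taylor expansion of the objective at the current scale. The analysis has four main results.

1. On coercive smooth functions whose derivatives of orders $1,\dots,d$ never vanish together, almost every bounded run has convergent fitness, vanishing step length and vanishing gradient (Theorem 1). The required population size is independent of the function and of the dimension. Boundedness is automatic for coercive polynomials of degree at most $d$, and for a class that includes the Rastrigin function.
2. Some heavy lower tail is necessary for a supermartingale theory of this kind. For even $d\ge4$, our tail exponent is sharp for our supermartingale (Theorem 2).
3. On coercive polynomials of degree at most $d$, the ES needs $O(n/\epsilon^2)$ iterations to find an $\epsilon$-stationary point, and it converges linearly under the Polyak–Łojasiewicz inequality (Theorem 3). Both bounds hold with any prescribed probability below one.
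4. Suppose that the critical set is bounded and that $\lambda$ may depend on the function. Then almost every bounded run has finite length if the function is analytic, and converges to a local minimizer if its critical points are nondegenerate (Theorem 4).

Our convergence results do not cover the log-normal rule or the three-point rule of [6].

## 2 BACKGROUND

Beyer [4] studied self-adaptation through approximate dynamics. Hart and DeLaurentis [11] extended the exact analysis of [6] to separable unimodal problems. Auger [3] analyzed the self-adaptive $(1,\lambda)$-ES on the sphere with Markov chains. Touré, Auger and Hansen [17] treated explicitly adapted strategies on smooth scaling-invariant functions, where the sign of the rate is found numerically.

The closest result for a non-elitist ES on multimodal functions is due to Gissler [9]. He proves linear convergence with high probability for an explicitly adapted ES with suitable learning rates, started near a nondegenerate minimizer with a small step length. Guarantees from arbitrary starting points have relied on elitism or on a sufficient-decrease test [7]. For the elitist $(1+1)$-ES, Glasmachers [10] proved that a stationary limit point exists. He [12] proved $\liminf|\nabla f(X_t)|=0$, together with running times of the same order as ours, on all functions that are bounded below and have a Lipschitz gradient. That class of functions is not restricted by a type condition, but those proofs use monotonicity of the fitness and an explicit success rule. Neither is available here.

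We borrow several ideas. The complementary supermartingale comes from [6]. Comma selection is known to imitate plus selection on bit strings when copies of the parent are likely [8, 13], and our very short steps play a similar role. The logarithmic penalty for small step lengths follows [2, 12], and the finite-length argument adapts [1]. Anti-concentration of polynomials is used in [9] for a different purpose, the coupling of two chains.

We use three published inequalities. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and let $p$ be a nonzero polynomial of degree at most $d$ in any number of variables.

- **Hypercontractivity** [14, Theorem 5.10]. If $B$ is standard Gaussian and $q\ge2$, then $\|p(B)\|_q\le(q-1)^{d/2}\|p(B)\|_2$.
- **Carbery–Wright** [5, Theorem 8]. If $Y$ has a log-concave density, then $P(|p(Y)|\le\epsilon\|p(Y)\|_2)\le Cd\,\epsilon^{1/d}$ with an absolute constant $C$.
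- **Łojasiewicz** [15]. If $f$ is real analytic near $\bar x$, then there are $c>0$ and $\beta\in(0,1)$ with $|\nabla f(x)|\ge c|f(x)-f(\bar x)|^{1-\beta}$ near $\bar x$.

We also use standard martingale facts [18]: convergence and the maximal inequality for nonnegative supermartingales, Lévy's zero–one law, and the strong law for martingales with bounded conditional variances. Finally, a sum of nonnegative adapted terms is almost surely finite on the event that the sum of their conditional expectations is finite.

## 3 ANALYSIS OF THE ES

### 3.1 OVERVIEW

Figure 1 describes Algorithm S. All random inputs are independent, each $B_i$ is standard Gaussian in $\mathbf R^n$, and each $D_i$ is a copy of $D$. Ties go to the smallest index. We write $\mathcal F_t$ for the history up to time $t$, and $D_*$ for the factor of the selected offspring.

> Given $X_0\in\mathbf R^n$, $\sigma_0>0$
> For $t=0,1,\dots$
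> &emsp;For $i=1:\lambda$, draw $D_i,B_i$ and set $\sigma^i=\sigma_tD_i$, $\;x^i=X_t+\sigma^iB_i$
> &emsp;$j=\arg\min_i f(x^i)$
> &emsp;$X_{t+1}=x^j$, $\;\sigma_{t+1}=\sigma^j$
> End

Figure 1: Algorithm S, a self-adaptive $(1,\lambda)$-ES.

Fix an integer $d\ge2$.

**Assumption 1** *The function $f:\mathbf R^n\to\mathbf R$ has the following properties.*

1. *It is $C^{d+1}$ and coercive, that is, $f(x)\to\infty$ as $|x|\to\infty$.*
2. *It has type $d$: at every point, some partial derivative of order between $1$ and $d$ is nonzero.*

We write $f^*=\min f$. Assumption 1 holds for coercive polynomials of degree at most $d$. It holds with $d=2$ for coercive $C^3$ functions whose critical points are nondegenerate. By compactness, it holds with some $d$ for coercive analytic functions with a bounded critical set. It allows saddles, degenerate minima, curved valleys and continua of critical points. Algorithm S behaves identically on every strictly increasing transformation of $f$.

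**Assumption 2** *The factor $D$ has the following properties.*

1. *$0<D\le\eta$ for a constant $\eta$, and $P(D>1)>0$.*
2. *$\log D$ has a bounded density and finite variance.*
3. *There are $c_D>0$ and $0<a<2/d$ with $P(D\le r)\ge c_Dr^a$ for $0<r\le1$.*

For example, let $U$ be uniform on $(0,1)$ and $k>d/2$. Then $D=(k+1)U^k$ satisfies Assumption 2 and has mean one. For $d=2$ we may use $D=3U^2$.

Let $T_k(x;y)=\nabla^kf(x)[y,\dots,y]/k!$ and $h_k(x)=\|T_k(x;B)\|_2$. In particular, $h_1=|\nabla f|$. Define
$$\omega(x,\sigma)=\sum_{k=1}^d\sigma^kh_k(x).$$
Under Assumption 1, for each level $\ell>f^*$ there is $c_\ell>0$ such that
$$\omega(x,\sigma)\ge c_\ell\sigma^d\qquad\text{if }f(x)\le\ell\text{ and }\sigma\le1.\tag{1}$$

Choose exponents with $a/2<\theta<1/d$ and $1/\theta<b<2/a$. We study
$$Z_t=f(X_t)+w_t,\qquad w_t=W\omega(X_t,\sigma_t),\qquad W=\lambda^{-b}.$$
For $f(x)=|x|$ and $x\ne0$ this is $|X_t|+W\sigma_t$, as in [6].

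The analysis sorts the offspring into three kinds. A clear improvement pays for its own value of $W\omega$. A clear deterioration is selected only if it beats the shortest steps, so it costs little. The remaining offspring nearly tie with the parent, and these are rare because a polynomial cannot concentrate near one value.

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$, the law of $D$ and the chosen exponents. In particular they do not depend on $n$, $f$ or $\lambda$.

### 3.2 ANALYSIS

The first two lemmas concern one iteration from a state $(x,\sigma)$ on a nonconstant polynomial $p$ of degree at most $d$. Let $\omega=\omega(x,\sigma)>0$ be computed from $p$, and put
$$\Delta(r)=p(x+\sigma rB)-p(x),\qquad \omega'(r)=\omega(x+\sigma rB,\sigma r).$$

**Lemma 1** *There is a function $V\ge0$ of $B$, with $\|V\|_q\le C_q\omega$ for each $q\ge2$, such that for $0<r\le\eta$,*
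$$|\Delta(r)|\le rV,\qquad \omega'(r)\le rV,\qquad \Delta(r)\le r\sigma\nabla p(x)\cdot B+r^2V.$$

**Proof.** Let $B'$ be an independent copy of $B$, and expand
$$Q(r,s)=p(x+\sigma(rB+sB'))-p(x)=\sum_{1\le j+k\le d}Q_{jk}\,r^js^k.$$
For fixed $r,s\in\{0,\dots,d\}$, the vector $rB+sB'$ has the law of $\sqrt{r^2+s^2}\,B$. Hence $\|Q(r,s)\|_2\le C\omega$. By interpolation, each $Q_{jk}$ is a fixed linear combination of these values, so $\|Q_{jk}\|_2\le C\omega$. Hypercontractivity gives $\|Q_{jk}\|_q\le C_q\omega$. Put
$$V=\eta^d\sum_{j,k}E(Q_{jk}^2\mid B)^{1/2}.$$
Jensen's inequality gives the moment bounds.

The two estimates for $\Delta$ follow from $\Delta(r)=\sum_{j\ge1}Q_{j0}r^j$ and $Q_{10}=\sigma\nabla p(x)\cdot B$. For $k\ge1$, the coefficient of $s^k$ in $Q$ is $\sigma^kT_k(x+\sigma rB;B')=\sum_jQ_{jk}r^j$. Therefore
$$\omega'(r)\le\sum_{k\ge1,\;j\ge0}r^{j+k}E(Q_{jk}^2\mid B)^{1/2}\le rV.\qquad∎$$

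Let $\Delta_i$ and $\omega_i$ be the values of $\Delta(D)$ and $\omega'(D)$ for offspring $i$. The next lemma is the central estimate.

**Lemma 2** *Suppose that Assumption 2 holds, and let*
$$R=2\min_i\Delta_i^++2W\sum_{i=1}^\lambda\omega_i\,\mathbf 1\{|\Delta_i|\le W\omega_i\}.$$
*Then every index $j$ satisfies*
$$\Delta_j+W\omega_j\le R+2\big(\Delta_j-\min_i\Delta_i\big).\tag{2}$$
*Moreover $E(R)\le\frac12\delta_\lambda W\omega$, where $\delta_\lambda=C(\lambda^{b-2/a}+\lambda^{1-b\theta})$ tends to zero as $\lambda\to\infty$.*

**Proof.** If $\Delta_j<-W\omega_j$, the left side of (2) is negative. If $|\Delta_j|\le W\omega_j$, it is at most $2W\omega_j\le R$. If $\Delta_j>W\omega_j$, it is at most $2\Delta_j$. This proves (2).

Consider the first term of $R$. Choose a constant $K$ with $P(V>K\omega)\le1/4$. The event $\{\nabla p(x)\cdot B\le0,\ V\le K\omega\}$ has probability at least $1/4$ and is independent of $D$. On this event, $\Delta(D)\le D^2K\omega$. Hence
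$$P(\Delta(D)\le uK\omega)\ge \tfrac14c_Du^{a/2}\qquad(0<u\le1).$$
For $u\ge1$ we have $P(\Delta(D)>uK\omega)\le\min\{1-c_D/4,\;Cu^{-2}\}$. Thus
$$E\big(\min_i\Delta_i^+\big)\le K\omega\Big(\int_0^1e^{-c_D\lambda u^{a/2}/4}\,du+C(1-c_D/4)^{\lambda-1}\Big)\le C\lambda^{-2/a}\omega.$$

Now consider the second term. Choose $k$ with $\sigma^kh_k(x)\ge\omega/d$, and let $A=\sigma^k|T_k(x;B)|$. By Carbery–Wright, $E\big((\omega/A)^{\theta'}\big)\le C$ for a fixed $\theta'\in(\theta,1/d)$.

Given $B$, the polynomial $r\mapsto\Delta(r)$ has a coefficient of modulus $A$. Its $L^2$ norm on $[0,\eta]$ is therefore at least $cA$. Carbery–Wright for the uniform law on this interval gives
$$\mathrm{Leb}\{r\in[0,\eta]:|\Delta(r)|\le u\}\le\min\{\eta,\;C(u/A)^{1/d}\}\le C(u/A)^\theta.$$
The density of $D$ is at most $C/r$, and $\omega'(r)\le rV$. Hence
$$E\big(\omega_i\mathbf 1\{|\Delta_i|\le W\omega_i\}\big)\le C\,E\big(V(W\eta V/A)^\theta\big)\le CW^\theta\omega,\tag{3}$$
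where the last step is Hölder's inequality together with Lemma 1. Altogether, $E(R)\le C(\lambda^{-2/a}+\lambda W^{1+\theta})\omega$. ∎

To treat functions that are not polynomials, we truncate. For $\ell>f^*$, let $\chi$ be smooth and nondecreasing, with $\chi(u)=u$ for $u\le\ell+1$ and $\chi$ constant for $u\ge\ell+2$. Let $Z^\ell$ be $Z$ computed from $\chi\circ f$. Then $Z^\ell\ge f^*$ everywhere, $Z^\ell=Z$ where $f\le\ell$, and $Z^\ell\ge\ell$ where $f>\ell$.

**Proposition 1** *Suppose that Assumption 2 holds.*

*(a) If $f$ is a nonconstant polynomial of degree at most $d$, then there are random variables $R_{t+1}\ge0$ with*
$$Z_{t+1}\le Z_t-w_t+R_{t+1},\qquad E(R_{t+1}\mid\mathcal F_t)\le\delta_\lambda w_t.\tag{4}$$
*In particular, $Z_t$ is a supermartingale when $\delta_\lambda\le1$.*

*(b) If $f$ satisfies Assumption 1 and $\ell>f^*$, then there is $s_\ell\in(0,1]$, depending on $f$ and $\lambda$, such that (4) holds for $Z^\ell$ whenever $(X_t,\sigma_t)$ lies in*
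$$G_\ell=\{(x,\sigma):f(x)\le\ell,\ \sigma\le s_\ell\}.$$

**Proof.** Part (a) is Lemma 2 applied to the selected index.

For (b), let $p$ be the Taylor polynomial of degree $d$ of $f$ at $x=X_t$. It has the same value of $\omega(x,\sigma)$ as $f$. Let $\tilde\Delta_i$ and $\tilde\omega_i$ be computed from $\chi\circ f$. This function is constant outside a compact set, so its derivatives of order $d+1$ are bounded. For $\sigma\le1$, Taylor's theorem gives
$$e_i:=|\tilde\Delta_i-\Delta_i|+|\tilde\omega_i-\omega_i|\le C'\sigma^{d+1}(1+|B_i|)^{d+1},$$
where $C'$ may depend on $f$ and $\ell$.

Since $\chi$ is nondecreasing, the selected index $j$ minimizes $\tilde\Delta_i$. Hence $\Delta_j-\min_i\Delta_i\le2\max_ie_i$, and (2) yields
$$\tilde\Delta_j+W\tilde\omega_j\le R+5\sum_ie_i.$$
The added term has expectation $O(\sigma^{d+1})$. By (1), this is at most $\frac12\delta_\lambda W\omega$ for small $\sigma$. ∎

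We next show that the step length cannot collapse on a slope. Fix $1<r_1<r_2$ with $P(D\ge r_2)>0$, and put $\kappa=\frac14\log r_1$. The next two lemmas use only parts 1 and 2 of Assumption 2.

**Lemma 3** *There is $\rho>0$, depending only on $n$ and the law of $D$, such that for every continuous $f$ and every state $(x,\sigma)$,*
$$E(\log D_*)\ge3\kappa-C\lambda(1-q)^{\lambda-1},\qquad q=P\Big(f(x+\sigma DB)<\min_{|y|\le\rho}f(x+\sigma y)\Big).$$

**Proof.** Let $r\le r_1$ and $r_2\le r'\le\eta$. On $\{|y|>\rho\}$, the density of $rB$ divided by the density of $r'B$ is at most
$$\varepsilon(\rho):=\sup_{0<r\le r_1}(\eta/r)^n\exp\Big(-\frac{\rho^2(1-r_1^2/r_2^2)}{2r^2}\Big).$$
This tends to zero as $\rho\to\infty$. For a Borel set $S\subseteq\{|y|>\rho\}$ and $r\le r_1$, it follows that
$$P(rB\in S)\le\varepsilon(\rho)\,P(DB\in S)/P(D\ge r_2).$$
Now $\log D\ge4\kappa$ when $D>r_1$, and $E|\log D|<\infty$. So we can fix $\rho$ such that all these sets satisfy
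$$E(\log D-3\kappa;\ DB\in S)\ge0.$$

Condition on all offspring except offspring $i$. That offspring is selected exactly when $D_iB_i$ lies in a set $S$ determined by the others. With probability $1-(1-q)^{\lambda-1}$, one of the others beats the minimum over the ball, and then $S\subseteq\{|y|>\rho\}$. In the remaining case the displayed expectation is at least $-E|\log D-3\kappa|$. Summing over $i$ proves the lemma. ∎

**Lemma 4** *For every $\lambda$ above a threshold that depends only on the law of $D$, there is $\zeta>0$, depending only on $\lambda$ and that law, with the following property. If $g=\nabla f(x)\ne0$ and*
$$P\big(|f(x+\sigma DB)-f(x)-\sigma D\,g\cdot B|>\zeta\sigma|g|\big)\le\zeta,\tag{5}$$
*then $E(\log D_*)\ge\kappa$.*

**Proof.** Let $j_0$ minimize $Y_i=D_i\,g\cdot B_i/|g|$. The law of the pairs $(D_i,Y_i)$ does not depend on $n$ or $g$. Lemma 3 for a linear function of one variable gives $E(\log D_{j_0})\ge2\kappa$ for large $\lambda$.

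The gap between the two smallest $Y_i$ is almost surely positive. Under (5), the selected index differs from $j_0$ with probability at most $\pi=\lambda\zeta+P(\text{gap}\le2\zeta)$. By Cauchy–Schwarz, the two expected logarithms differ by at most $2(\pi\lambda E(\log^2D))^{1/2}$. This is below $\kappa$ for small $\zeta$. ∎

The increments of $\log\sigma_t$ have conditional variances at most $\lambda E(\log^2D)$. The martingale strong law therefore gives the following fact.

(∗) *Almost surely, it does not happen that $\sigma_t\to0$ while $E(\log D_*\mid\mathcal F_t)\ge\kappa$ for all large $t$.*

Choose $\lambda_0$ so that Lemma 4 applies and $\delta_\lambda\le1/2$ for all $\lambda\ge\lambda_0$. This number depends only on $d$ and the law of $D$. Let $\mathcal B$ be the event that the sequence $X_t$ is bounded.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and let $\lambda\ge\lambda_0$. From every initial state, almost surely on $\mathcal B$,*
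$$\sigma_t\to0,\qquad f(X_t)\text{ converges},\qquad\nabla f(X_t)\to0.$$
*If the critical points are isolated, then $X_t$ converges as well.*

*Moreover, $P(\mathcal B)=1$ if $f=p+\phi$, where $p$ is a coercive polynomial of degree at most $d$ and one of the following holds:*

1. *$\phi=0$;*
2. *$\phi$ is bounded and Lipschitz, and $|\nabla p(x)|\to\infty$ as $|x|\to\infty$.*

**Proof.** *Step 1: confined runs.* Let $E_\ell$ be the event that the state lies in $G_\ell$ for all large $t$. Start at any fixed time, and stop on leaving $G_\ell$. By Proposition 1, the stopped process $Z^\ell_t-f^*$ is a nonnegative supermartingale, with expected decrease at least $w_t/2$ before it stops. Hence, almost surely on $E_\ell$, the sequence $Z_t$ converges and $\sum_tw_t<\infty$. By (1), $f(X_t)$ then converges and
$$\sum_t\sigma_t^d<\infty,\qquad\sum_t\sigma_t|\nabla f(X_t)|<\infty.\tag{6}$$

*Step 2: compact sets of states are transient.* Take $\ell_0=f^*+1$. Every state outside $G_{\ell_0}$ has
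$$Z^{\ell_0}-f^*\ge m:=\min\{1,\;Wc_{\ell_0}s_{\ell_0}^d\}.$$
Choose an open ball $O$ around a global minimizer, and $s>0$, such that $Z^{\ell_0}-f^*<m/2$ on $O\times(0,s)$. By the maximal inequality, a run started in this set stays in $G_{\ell_0}$ forever with probability at least $1/2$.

Let $K\subset\mathbf R^n\times(0,\infty)$ be compact. From a state in $K$, all $\lambda$ offspring land in $O\times(0,s)$ with probability bounded away from zero, since $B$ is Gaussian and $D$ can be arbitrarily small. Thus there is $\pi_K>0$ with
$$P(E_{\ell_0}\mid\mathcal F_t)\ge\pi_K\qquad\text{whenever }(X_t,\sigma_t)\in K.\tag{7}$$
By Lévy's law, infinitely many visits to $K$ almost surely imply $E_{\ell_0}$. But $\sigma_t\to0$ on $E_{\ell_0}$. So $K$ is almost surely visited only finitely often.

*Step 3: bounded runs are confined.* Fix $M$. If $|X_t|\le M$, then
$$P(|X_{t+1}|\le M\mid\mathcal F_t)\le\lambda P(|\sigma_tDB|\le2M\mid\mathcal F_t),$$
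which is at most $1/2$ when $\sigma_t$ is large. By Lévy's law, $\sigma_t$ is almost surely bounded on $\{\sup_t|X_t|\le M\}$. Step 2 then forces $\sigma_t\to0$. Hence, almost surely on $\mathcal B$, some $E_\ell$ with integer $\ell$ occurs.

*Step 4: the gradient.* Suppose that a bounded run has $\liminf|\nabla f(X_t)|>0$. Since $\sigma_t\to0$, Taylor's theorem shows that (5) holds for all large $t$. By Lemma 4 and (∗), such runs have probability zero.

For fixed $n$ and $\lambda$ we have $E(|X_{t+1}-X_t|^k\mid\mathcal F_t)=O(\sigma_t^k)$. So (6) implies that, almost surely on $\mathcal B$,
$$X_{t+1}-X_t\to0,\qquad\sum_t|\nabla f(X_t)|\,|X_{t+1}-X_t|<\infty.$$
Let $L$ be a Lipschitz constant for $\nabla f$ on a ball containing the run. Each passage of $|\nabla f(X_t)|$ from above $2\epsilon$ to below $\epsilon$ contributes at least $\epsilon^2/L$ to the last sum. There are thus finitely many such passages for each $\epsilon$, and $\nabla f(X_t)\to0$.

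The set of limit points is connected and consists of critical points. If these are isolated, it is a single point.

*Step 5: boundedness.* If $\phi=0$, then $Z_t-f^*$ is a nonnegative supermartingale. Hence $f(X_t)\le Z_t$ is almost surely bounded, and so is $X_t$.

In the second case, apply Lemma 2 to $p$, and write $\omega_p$ for its Taylor norm. The selected index satisfies
$$\Delta_j-\min_i\Delta_i\le2\max_i|\phi(x^i)-\phi(x)|.$$
The right side has expectation $O(\min\{\sigma,1\})$. On the other hand, $\omega_p\ge\sigma|\nabla p(x)|$, and $\omega_p$ is at least a positive multiple of $\sigma^{\deg p}$. So for large $M$, the process $p+W\omega_p$ is a supermartingale outside $K_M=\{|x|\le M,\ \sigma\le M\}$. Almost every run that eventually avoids $K_M$ is therefore bounded.

Choose $\ell$ with $Z-f^*\le(\ell-f^*)/2$ on $K_M$, and let
$$K=\{f\le\ell,\ s_\ell\le\sigma\le M+\eta\}.$$
A state in $K_M$ lies in $K$ or in $G_\ell$. From $K_M\cap G_\ell$, the run leaves $G_\ell$ at a point with $f>\ell$ with probability at most $1/2$. Otherwise it stays in $G_\ell$ forever or enters $K$. By (7), $P(\mathcal B\mid\mathcal F_t)\ge\pi_K/2$ whenever the state is in $K_M$. By Lévy's law, almost every run that visits $K_M$ infinitely often is bounded as well. ∎

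Theorem 1 applies without a boundedness hypothesis to the Rosenbrock function ($d=4$) and to the Rastrigin function ($d=2$). In each case one population size serves all dimensions.

## 4 PRACTICAL RELEVANCE

In this section we ask which mutation rules admit this theory, and how many iterations Algorithm S needs.

### 4.1 FEASIBLE MUTATION RULES

One rule can serve all types. If $Y$ is a standard exponential variable, then $D=2e^{-Y-Y^2}$ satisfies Assumption 2 for every $d$.

Discrete factors are also possible. The density of $\log D$ was used only to prove (3), and it can be dropped if the constants may depend on $n$. To see this, fix $r$. By equivalence of norms, $\|\Delta(r)\|_2\ge c_n\omega(x,\sigma r)$. Lemma 1 at the state $(x,\sigma r)$ gives $\|\omega'(r)\|_q\le C_q\omega(x,\sigma r)$. Carbery–Wright and Hölder then yield
$$E\big(\omega'(r)\mathbf 1\{|\Delta(r)|\le W\omega'(r)\}\big)\le W^\theta E\big(\omega'(r)^{1+\theta}|\Delta(r)|^{-\theta}\big)\le C_nW^\theta\omega,$$
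which replaces (3).

The tail condition cannot be dropped.

**Theorem 2**

*(a) Let $D>0$ be any factor with $E(1/D)<\infty$, and let $f(x)=x^m$ on $\mathbf R$ with $m\ge2$ even. For every $\lambda$ there is $c'>0$ such that*
$$E\big(f(X_{t+1})\big)\ge c'\sigma_0^m\Big(\frac{E(D^{m-1})}{E(D^{-1})}\Big)^t.$$

*(b) Let $d\ge4$ be even. Suppose that parts 1 and 2 of Assumption 2 hold, and that $P(D\le r)=O(r^a)$ for some $a>2/d$. Then for all large $\lambda$, no choice of $W\ge0$ makes $Z_t$ a supermartingale for all initial states and all nonconstant polynomials of degree at most $d$ on $\mathbf R^2$.*

**Proof.** (a) For every Borel set $S\subseteq\mathbf R$, the quantity
$$rP(rB\in S)=(2\pi)^{-1/2}\int_Se^{-y^2/(2r^2)}\,dy$$
is nondecreasing in $r$. Condition on the other offspring, as in Lemma 3. This shows that the law of $D_*$ has a nondecreasing density with respect to the probability measure proportional to $r^{-1}P(D\in dr)$. Chebyshev's association inequality gives
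$$E(D_*^m\mid\mathcal F_t)\ge E(D^{m-1})/E(D^{-1}).$$
Also $P(|y+DB|\le u)\le uE(1/D)$ for every $y$. A union bound over the offspring gives $E(X_{t+1}^m\mid\mathcal F_t)\ge c'\sigma_t^m$, and the claim follows.

(b) Choose $a'$ with $2/d<a'<\min\{a,1\}$. In both examples below we start at $X_0=0$, $\sigma_0=1$.

First take $f=x_1^2$, so that $Z_0=\sqrt3\,W$. A scalar Gaussian $N$ satisfies $E|N|^{-a'}<\infty$, so $P(|DN|\le r)=O(r^{a'})$. Hence $E(f(X_1))\ge c\lambda^{-2/a'}$. The supermartingale property thus requires $W\ge c\lambda^{-2/a'}$.

Next take $f=x_1^d+\epsilon x_2$, where $\epsilon=\lambda^{-b'}$ and $2/a'<b'<d$. An offspring beats the minimum over the ball of Lemma 3 if $D\ge1$, the first coordinate of $B$ has modulus at most $\epsilon^{1/d}/\eta$, and the second is below $-\rho-1$. Thus $q\ge c\lambda^{-b'/d}$, and Lemma 3 gives $E(\log D_*)\ge\kappa$ for large $\lambda$. By Jensen's inequality, $E(D_*^d)\ge e^{d\kappa}$.

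Here $h_d$ is a positive constant and $\omega(0,1)=\epsilon+h_d$. Also $E(f(X_1))\ge-C\epsilon\sqrt{\log\lambda}$. Therefore
$$E(Z_1)-Z_0\ge W\big(h_d(e^{d\kappa}-1)-\epsilon\big)-C\epsilon\sqrt{\log\lambda}.$$
This is positive for large $\lambda$, because $b'>2/a'$. ∎

If $P(D>1)>0$, the ratio in (a) exceeds one for large $m$. So a rule that can expand must have $E(1/D)=\infty$ to keep the expected fitness bounded on all even powers.

If $\log D$ is symmetric and not constant, the ratio already exceeds one for $m=4$. Thus the log-normal rule and the symmetric two- and three-point rules, used with Gaussian steps, have diverging expected fitness on $x^4$ for every $\lambda$. No supermartingale can dominate $f(X_t)$ for them. This does not exclude almost sure convergence.

### 4.2 RUNNING TIME

**Theorem 3** *Suppose that Assumption 2 holds, $\lambda\ge\lambda_0$, and $f$ is a coercive polynomial of degree at most $d$. Let $\Gamma=Z_0-f^*$, $0<\alpha<1/2$ and $S=\{f\le f^*+\Gamma/\alpha\}$. Let $L$ bound the operator norms of $\nabla^kf$ on $S$ for $1\le k\le d$. There is a constant $C_\lambda$, depending only on $d$, $\lambda$ and the law of $D$, such that for every $\epsilon>0$ each of the following holds with probability at least $1-2\alpha$.*

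*(a) $|\nabla f(X_t)|\le\epsilon$ for some*
$$t\le\frac{C_\lambda}{\alpha}\Big(\frac{nL\Gamma}{\epsilon^2}+\log^+\frac1{\sigma_0}\Big).$$

*(b) If $|\nabla f|^2\ge\mu(f-f^*)$ on $S$ with $\mu>0$, then $f(X_t)-f^*\le\epsilon$ for some*
$$t\le\frac{C_\lambda}{\alpha}\Big(\Big(1+\frac{nL}{\mu}\Big)\log\Big(1+\frac\Gamma\epsilon\Big)+\log^+\frac1{\sigma_0}\Big).$$

**Proof.** Let $\tau$ be the first time at which the run reaches the target or leaves $S$. By the maximal inequality, it leaves $S$ with probability at most $\alpha$. In each case we construct $\Phi_t\ge0$ whose conditional drift is at most $-\kappa$ before $\tau$. Then $E(\tau)\le\Phi_0/\kappa$, and Markov's inequality completes the proof.

On $S$ we have $h_k\le CLn^{k/2}$. If $\sigma\sqrt n\le1$, the nonlinear remainder in (5) therefore has mean at most $CnL\sigma^2$. By Markov's inequality and Lemma 4, there is $c_0\in(0,1]$, depending only on $d$, $\lambda$ and the law of $D$, such that
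$$x\in S,\quad\sigma\le\frac{c_0|\nabla f(x)|}{nL}\quad\Longrightarrow\quad E(\log D_*)\ge\kappa.\tag{8}$$
In every state, $E|\log D_*|\le K:=\lambda E|\log D|$.

(a) We may assume $\epsilon<L$. Put $\bar\sigma=c_0\epsilon/(nL)\le1$ and
$$\Phi_t=A(Z_t-f^*)+\log^+\frac{\bar\sigma}{\sigma_t},\qquad A=\frac{2\eta(K+\kappa)}{W\bar\sigma\epsilon}.$$
Let $t<\tau$. If $\sigma_t\le\bar\sigma/\eta$, the logarithmic term changes by exactly $-\log D_*$. Its drift is at most $-\kappa$ by (8), and the first term has nonpositive drift. Otherwise $w_t\ge W\bar\sigma\epsilon/\eta$. The first term then has drift at most $-(K+\kappa)$, and the second has drift at most $K$.

(b) Put $y_t=Z_t-f^*+\epsilon$ and
$$\bar\sigma_t=\frac{c_0\min\{L,\sqrt{\mu y_t/3}\}}{nL},\qquad\Phi_t=(A+1)\log\frac{y_t}{\epsilon}+\log^+\frac{\bar\sigma_t}{\sigma_t},$$
where
$$A=\frac{2(K+\kappa)}m,\qquad m=\min\Big\{\frac13,\;\frac{Wc_0\mu}{3\eta nL}\Big\}.$$
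By (4), the conditional mean of $\log(y_{t+1}/y_t)$ is at most $-w_t/(2y_t)$. That of $\log^+(y_{t+1}/y_t)$ is at most $w_t/(2y_t)$. Moreover $\log^+(\bar\sigma_{t+1}/\bar\sigma_t)\le\log^+(y_{t+1}/y_t)$. So the drift of $\Phi_t$ is at most
$$-\frac{Aw_t}{2y_t}+E\Big(\log^+\frac{\bar\sigma_t}{\sigma_{t+1}}-\log^+\frac{\bar\sigma_t}{\sigma_t}\;\Big|\;\mathcal F_t\Big).$$
If $w_t/y_t\ge m$, this is at most $-\kappa$.

Suppose instead that $w_t/y_t<m$ and $t<\tau$. Since $y_t\le2(f(X_t)-f^*)+w_t$, we get $f(X_t)-f^*\ge y_t/3$. Hence $\sqrt{\mu y_t/3}\le|\nabla f(X_t)|\le L$. If $\sigma_t>\bar\sigma_t/\eta$, then $w_t\ge W\sigma_t|\nabla f(X_t)|\ge my_t$, a contradiction. So $\sigma_t\le\bar\sigma_t/\eta$, and (8) again bounds the drift by $-\kappa$. ∎

If $\sigma_0\le n^{-1/2}$, then $\Gamma\le f(X_0)-f^*+CL$. Since $\lambda$ need not grow with $n$, the number of function evaluations has the same order as the number of iterations.

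## 5 CONVERGENCE TO A SINGLE POINT

Theorem 1 leaves open whether a run can wander along a continuum of critical points, or settle at a saddle. We now address both possibilities, allowing $\lambda$ to depend on $f$.

The usual Łojasiewicz argument needs the fitness to approach its limit from above. Here the fitness may cross its limiting value infinitely often. We handle this with a transformation that is singular on both sides of that value.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold and that the critical set of $f$ is bounded. There is $\lambda_1\ge\lambda_0$, depending on $f$ and the law of $D$, such that for all $\lambda\ge\lambda_1$ the following hold almost surely on $\mathcal B$.*

*(a) If $f$ is real analytic, then $\sum_t|X_{t+1}-X_t|<\infty$, and $X_t$ converges to a critical point.*

*(b) If every critical point is nondegenerate, then $X_t$ converges to a strict local minimizer.*

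**Proof.** (a) Cover the compact critical set by finitely many open sets on which a Łojasiewicz inequality holds. All critical points in one such set have the same value, so there are finitely many critical values. After shrinking the constants we may use a common exponent $\beta\le1/d$. Choose $\lambda_1$ so that $\delta_\lambda\le\beta/12$ for $\lambda\ge\lambda_1$.

Let $\Psi(z)=\operatorname{sign}(z)|z|^\beta$. Considering equal and opposite signs separately gives
$$|\Psi(z)-\Psi(z')|\le2|z-z'|\max\{|z|,|z'|\}^{\beta-1}\qquad(z\ne z').\tag{9}$$
Fix a critical value $v$ and a level $\ell$. For a state in $G_\ell$, write
$$u=f(X_t)-v,\qquad w=w_t,\qquad M=\max\{|u|,|u+w|\},\qquad r=R_{t+1}/w.$$
By (4), the increment of $\Psi(Z^\ell_t-v)$ is at most $\Psi(u+wr)-\Psi(u+w)$, and $E(r\mid\mathcal F_t)\le\delta_\lambda$. There are three cases.

- If $r\le1/2$, the increment is at most $-\frac\beta2wM^{\beta-1}$, because $\Psi'\ge\beta M^{\beta-1}$ on $[u,u+w]$. This case has conditional probability at least $1-2\delta_\lambda$.
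- If $1/2<r\le1$, the increment is nonpositive.
- If $r>1$, the increment is at most $\Psi(u+wr)-\Psi(u)$. By (9) this is at most $2rwM^{\beta-1}$, since $\max\{|u|,|u+wr|\}\ge M$.

The conditional drift is therefore at most
$$\Big(-\frac\beta2+3\delta_\lambda\Big)wM^{\beta-1}\le-\frac\beta4\,wM^{\beta-1}.$$
The process $\Psi(Z_t^\ell-v)$ is bounded below. Stopping it as in Step 1 of Theorem 1 shows that $\sum_tw_tM_t^{\beta-1}<\infty$ almost surely on $E_\ell$. This holds simultaneously for all critical values and all integer levels.

By Theorem 1, almost every bounded run approaches the set of critical points with one value $v$. So for all large $t$ we have $|\nabla f(X_t)|\ge c'|u|^{1-\beta}$, where $c'>0$ may depend on $f$. Note that $M\le2\max\{|u|,w\}$. If $|u|\ge w$, then
$$wM^{\beta-1}\ge\tfrac12W\sigma_t|\nabla f(X_t)|\,|u|^{\beta-1}\ge\tfrac12Wc'\sigma_t.$$
If $|u|<w$, then (1) and $d\beta\le1$ give
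$$wM^{\beta-1}\ge\tfrac12w^\beta\ge\tfrac12(Wc_\ell)^\beta\sigma_t.$$
Hence $\sum_t\sigma_t<\infty$. The conditional mean of $|X_{t+1}-X_t|$ is $O(\sigma_t)$, so the run has finite length.

(b) There are finitely many critical points, and by Theorem 1 almost every bounded run converges to one of them. Let $\bar x$ be a critical point whose Hessian $H$ has a negative eigenvalue. Let $q(x,\sigma)$ be the probability in Lemma 3, which does not depend on $\lambda$. We claim that $q$ is bounded away from zero near $(\bar x,0)$.

Take any sequence of states that tends to $(\bar x,0)$. Along a subsequence, the functions
$$y\mapsto\frac{f(x+\sigma y)-f(x)}{\sigma|\nabla f(x)|+\sigma^2}$$
converge locally uniformly to
$$P_0(y)=g\cdot y+\tfrac s2\,y^THy,\qquad s\ge0,\quad|g|+s=1.$$
This limit is unbounded below. The set $\{P_0<\min_{|y|\le\rho}P_0(y)\}$ is thus open and nonempty, and $DB$ hits it with positive probability. By Fatou's lemma, $\liminf q>0$ along the subsequence. This proves the claim.

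For large $\lambda$, Lemma 3 now gives $E(\log D_*)\ge\kappa$ at all states near $(\bar x,0)$. By (∗), the run converges to $\bar x$ with probability zero. Take $\lambda_1$ large enough for each of the finitely many such points. The remaining critical points have positive definite Hessians. ∎

A polynomial has finitely many critical values, so a coercive polynomial has a bounded critical set. Theorems 1 and 4 therefore show that, for large $\lambda$, Algorithm S converges almost surely to a single critical point of any coercive polynomial of degree at most $d$, from every initial state.

## 6 DISCUSSION

The complementary behavior of position and step length observed in [6] does not depend on symmetry, unimodality or one dimension. With enough strong contractions, it follows from two properties of polynomials: their size changes in a controlled way under Gaussian steps, and their values do not concentrate. The second property supplies the sufficient decrease that other methods must enforce by a test. Neither property deteriorates with the dimension or the conditioning, which is why $\lambda_0$ depends on neither.

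Our results have several limits. We have not computed $\lambda_0$, and the proofs probably give a large value. The running-time bounds are proved only for polynomials. Outside the two classes in Theorem 1, the conclusions concern bounded runs only. The population size in Theorem 4 depends on the function.

We close with three open problems. First, Theorem 2 rules out a fitness-dominating supermartingale for the log-normal rule, but that rule may still converge almost surely on polynomials for large $\lambda$. Second, we do not know whether $\lambda_1$ in Theorem 4(a) can be chosen to depend on $d$ alone. Third, it would be useful to extend Proposition 1 to strategies with recombination, where the new parent is not one of the evaluated points.
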